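# Universal approximation by context-specific independencies in stratified graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-specific independencies are added to graphical models in order to save parameters. We study how much can be saved when the labels on the arcs are unrestricted. Consider $n$ variables with $r$ categories each, where $r$ is fixed and $n$ grows. We prove that every distribution lies within any prescribed total variation distance of a stratified chain regression graphical model with $O(n^{(r+1)/2})$ free parameters, although the table has $r^n$ cells. Among graphs whose chain components have $o(\sqrt n)$ vertices this order is optimal, and we find the exact limit of the worst-case Hellinger affinity. The main step shows that context-specific independencies can approximately reproduce arbitrary equalities among the conditional distributions of a variable. The construction also affects model selection. For a binary response independent of $m$ covariates, in a balanced design where both $m$ and the replication grow, the critical penalty per parameter is asymptotic to $(2/\pi)r^m$. The BIC thus needs a sample size doubly exponential in $m$. With threshold labels, a penalty of order $m^2$ suffices in the same problem, while universal approximation requires at least order $r^n/n$ parameters.

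*Keywords:* Categorical variables; context-specific independence; labeled graphs; model selection; quantization; staged trees

## 1. Introduction

A contingency table on many variables has too many cells to be described one by one. Graphical models simplify it through conditional and marginal independencies. A further simplification comes from context-specific independencies (CSIs), which are required to hold only at selected values of the conditioning variables.

Several graphical representations of CSIs are available. Boutilier et al. [3] attach trees to the vertices of a Bayesian network. Nyman et al. [17] label the edges of an undirected graph, and Pensar et al. [18] label the arcs of a directed acyclic graph (DAG). Nicolussi and Cazzaro [16] label both the directed and the bidirected arcs of the regression graphs studied by Marchetti and Lupparelli [15]. They obtain the stratified chain regression graphical models (SCRGMs), which include the labeled DAGs. Their motivation is parsimony: among the plausible models, they prefer those with few free parameters. They allow a label to be either an arbitrary list of contexts or a threshold, and they leave the performance of model search as an open topic.

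Two basic questions arise. Which distributions can be described by CSIs with few parameters? And does a good fit with few parameters show that a simple structure has been found?

Earlier work gives partial indications. Decision graphs [6] and staged trees [21] allow arbitrary equalities among the conditional distributions of a variable. They are strictly more general than labeled DAGs, because most such equalities are not independencies [7, 18]. On the statistical side, Friedman and Goldszmidt [8] and Pensar et al. [18] penalize the local structure as well as its parameters, and Hyttinen et al. [12] report that the BIC alone overfits labeled DAGs. Rauh [19] studies the worst-case approximation error of a single exponential family. To our knowledge, neither the approximation power of CSI models nor the penalty that they require has been determined.

In this work, we show that for a fixed number $r$ of categories, *every* distribution of $n$ variables is close to an SCRGM with $O(n^{(r+1)/2})$ parameters. For binary variables and a budget of $\kappa n^{3/2}$ parameters, the best Hellinger affinity that can be guaranteed tends to $\exp\{-\pi^2/(96\kappa^2)\}$. This value is reached by labeled DAGs in any prescribed order. It cannot be improved by changing the order or by using chain components of size $o(\sqrt n)$. The explanation is that the gap between labeled DAGs and staged trees closes asymptotically. The information in the table moves into the labels, which the parameter count ignores.

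Some ingredients are classical. Rounding parameters at precision $n^{-1/2}$ comes from universal coding [20], and we use randomized quantizers [23] and the asymptotics of optimal quantization [9, 13]. Hamming codes give sparse connected dominating sets in the binary cube [10]. We also use binning with side information [22] and the redundancy bound for mixtures [4]. The constant $2/\pi$ is familiar from clustering [11], and it is known that large model spaces call for larger penalties [1, 5]. The new step is to realize an arbitrary grouping of contexts, up to a small error, by true independencies. This has to work even when there are many more groups than a context has neighbours.

The paper is organized as follows. Section 2 recalls the models. Section 3 contains the approximation theorems. Section 4 treats estimation and model selection for the two kinds of labels. Section 5 gives an illustration on a table of realistic size, and Section 6 concludes. Auxiliary results are stated in Appendix A.1, and the proofs are collected in Appendix A.2.

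## 2. Stratified chain regression graphical models

Let $V=\{1,\dots,n\}$. Unless otherwise stated, each variable $X_j$ has $r\ge2$ categories. We write $\mathcal I_A$ for the table of the variables in $A\subseteq V$. A *line* in direction $l\in A$ is a subset of $\mathcal I_A$ obtained by letting $X_l$ take all its values while the other variables stay fixed. A set of cells is *connected* if any two of its cells are joined by a chain of lines contained in the set.

A *stratified chain graph* $\mathcal G$ partitions $V$ into ordered components. Vertices in one component may be joined by bidirected arcs, and directed arcs point from earlier to later components. For a component $T$, let $\operatorname{pre}(T)$ be the union of the earlier components. The cells of $\mathcal I_{\operatorname{pre}(T)}$ are the *contexts* of $T$.

The *label* of an arc inside $T$, or pointing into $T$, lists the contexts in which that arc is absent. For $l\to j$, the label does not involve $X_l$, so it is a union of lines in direction $l$. A missing arc is absent in every context. Following [16], we distinguish two kinds of labels. *Equality labels* are arbitrary lists. An *inequality label* consists of all the contexts coordinatewise above, or all those coordinatewise below, one threshold. Labels are arbitrary unless we say otherwise.

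**Definition 2.1.** The SCRGM $\mathcal M(\mathcal G)$ consists of the positive distributions such that, for every component $T$, every nonempty $A\subseteq T$ and every context $x$:

- **M1.** The connected components of $A$, formed with the bidirected arcs present at $x$, are mutually independent given $x$.
- **M2.** If all the arcs from $l\in\operatorname{pre}(T)$ into $A$ are absent at $x$, the conditional law of $X_A$ is constant on the line through $x$ in direction $l$.

For a given $A$, the lines in M2 generate an equivalence relation on the contexts. Call one of its classes *free* if $A$ has a single connected component at every context of the class. The *number of free parameters* is

$$
\dim(\mathcal G)=\sum_T\ \sum_{\varnothing\ne A\subseteq T}(r-1)^{|A|}\,\#\{\text{free classes of }A\}. \tag{1}
$$

This is the dimension of the model. Indeed, the multivariate logistic parameters are smooth coordinates [2]. In these coordinates, M1 sets the parameters of disconnected sets to zero [14], and M2 makes the parameters of $A$ constant on each class.

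The classes of a single vertex $j$ are always free, and are called its *stages*. If $j$ has $k_j$ stages, then

$$
\dim(\mathcal G)\ge(r-1)\sum_jk_j. \tag{2}
$$

When all components are single vertices, $\mathcal G$ is a labeled DAG and equality holds in (2). For a labeled DAG in which $X_j$ has $r_j$ categories, the count is $\sum_j(r_j-1)k_j$.

A *kernel* $q_j$ assigns a distribution of $X_j$ to each cell of $\mathcal I_{\{1,\dots,j-1\}}$. Its *level sets* are the sets of contexts that receive the same distribution. Label each arc $l\to j$, $l<j$, with the lines in direction $l$ on which $q_j$ is constant. If all the level sets are connected, they are exactly the stages of $j$. A staged tree, in contrast, may use any partition of the contexts.

**Example 2.1.** Let $X_1,\dots,X_m$ be independent fair bits, and let $X_{m+1}$ equal their parity with probability $3/4$ in every context. The last kernel takes only two values, but it is constant on no line. A staged tree needs two parameters for this kernel. A labeled DAG with the same order needs $2^m$.

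We compare distributions through the total variation distance $\operatorname{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$ and the Hellinger affinity $\rho(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. They satisfy $1-\rho\le\operatorname{TV}\le\sqrt{1-\rho^2}$. The distance from a distribution to a model is the infimum over the model.

## 3. Approximation through context-specific independencies

The first theorem shows that the gap in Example 2.1 disappears once a small error is allowed.

**Theorem 3.1.** *Suppose that $X_j$ has $r_j$ categories, with $2\le r_j\le r$. Let $P=\prod_{j=1}^np_j$, where the kernel $p_j$ takes $k_j$ distinct values, and let $1\le m<n$. There are positive kernels $q_{m+1},\dots,q_n$ such that $q_j$ has at most $k_j$ level sets, all connected, and*

$$
\operatorname{TV}\Big(P,\ \prod_{j\le m}p_j\prod_{j>m}q_j\Big)\le C\,m^{-1/(4r^2)}. \tag{3}
$$

*The constant $C$ depends only on $r$. In particular, $P$ is within this distance of the model of a labeled DAG, with order $1,\dots,n$, having at most $r^m+\sum_{j>m}(r_j-1)k_j$ free parameters.*

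The bound (3) does not depend on $n$ or on the $k_j$. Take $m=\lceil\log_rn\rceil$. Then every distribution of a staged tree with this order is within $o(1)$ of a labeled DAG model with at most $rn$ additional parameters.

**Example 3.1 (Continuation of Example 2.1).** By Theorem 3.1, two stages for $X_{m+1}$ suffice up to an error that is a negative power of $m$. The error cannot decay faster than $1/m$. Given a two-stage approximation, call a context wrong if it gives the parity a probability of at most $1/2$. A context that is neither wrong nor adjacent to a wrong one is a stage by itself. Hence at least $(2^m-2)/(m+1)$ contexts are wrong, and each contributes at least $2^{-m}/4$ to the distance.

We now consider arbitrary distributions. Put $d=r-1$, and let

$$
v_r=\frac{2^{1-r}\pi^{r/2}}{\Gamma(r/2)}
$$

be the area of the nonnegative part of the unit sphere in $\mathbb R^r$. Let $\zeta_d$ be the quadratic quantization coefficient: the least mean squared distance from a uniform point of $[0,1]^d$ to a set of $k$ points is asymptotic to $\zeta_dk^{-2/d}$. In particular, $\zeta_1=1/12$ and $\zeta_2=5/(18\sqrt3)$; see [9].

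**Theorem 3.2.** *Fix $r\ge2$ and $\kappa>0$. Let $K_n\sim\kappa n^{(r+1)/2}$ and $1\le t_n=o(\sqrt n)$. Let $\mathcal U_n$ be the union of the models $\mathcal M(\mathcal G)$ on $n$ variables such that $\dim(\mathcal G)\le K_n$ and every component has at most $t_n$ vertices. Then*

$$
\lim_{n\to\infty}\ \inf_P\ \sup_{Q\in\mathcal U_n}\rho(P,Q)
=\exp\Big\{-\frac{\zeta_d}{2}\Big(\frac{d\,v_r}{\kappa}\Big)^{2/d}\Big\}, \tag{4}
$$

*where $P$ ranges over all distributions on $\mathcal I_V$. The limit is the same if only labeled DAGs with one prescribed order are used.*

For $r=2$ the limit is $\exp\{-\pi^2/(96\kappa^2)\}$, and for $r=3$ it is $\exp\{-5\pi/(36\sqrt3\,\kappa)\}$. It tends to one as $\kappa\to\infty$. Thus $O(n^{(r+1)/2})$ parameters achieve any prescribed total variation error for all distributions. It tends to zero as $\kappa\to0$, so no smaller order is possible for components of the stated size.

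Most tables, in the sense of volume, need far fewer parameters. Recall that mutual independence has $(r-1)n$.

**Corollary 3.1.** *For every $r$ and $\varepsilon>0$ there is a constant $C(r,\varepsilon)$ with the following property. If $P$ is drawn uniformly from the probability simplex on $\mathcal I_V$, then, with probability tending to one as $n\to\infty$, it is within total variation $\varepsilon$ of a labeled DAG model with at most $(r-1)n+C(r,\varepsilon)$ free parameters.*

## 4. Parsimony and model selection

### 4.1. Equality labels

When the labels are unknown, a single stage beyond mutual independence already makes estimation expensive.

**Theorem 4.1.** *Fix $r$, and let $\mathcal P_n$ be the union of the labeled DAG models with order $1,\dots,n$ and at most $(r-1)(n+1)$ free parameters. For large $n$, every estimator $\hat P$ based on $N\le r^{n-1}/2$ independent observations satisfies*

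$$
\sup_{P\in\mathcal P_n}E_P\operatorname{TV}(\hat P,P)\ge1/5.
$$

The observed proportions have risk at most $\frac12\sqrt{r^n/N}$ over the whole simplex. So, for a fixed accuracy below $1/5$, the class $\mathcal P_n$ requires the same order of sample size as the saturated model.

We next consider the simplest selection problem. A binary response $Y$ has $m$ covariates, each with $r$ categories. In each of the $M=r^m$ contexts we take $\nu$ independent observations, so $N=\nu M$. In truth, $P(Y=1\mid x)=p$ for all $x$, with $p\in(0,1)$ fixed. The candidate models are the labelings of the $m$ arcs into $Y$, and we minimize

$$
\text{deviance}+\lambda\times\text{number of free parameters}. \tag{5}
$$

The AIC has $\lambda=2$ and the BIC has $\lambda=\log N$. The selection is *correct* if the one-stage model is the only minimizer.

**Theorem 4.2.** *In this setting, allow equality labels, fix $r$, and let $m\to\infty$ and $\nu\to\infty$. The probability of correct selection tends to zero if $\limsup\lambda/r^m<2/\pi$, and to one if $\liminf\lambda/r^m>2/\pi$.*

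For the BIC, the transition is therefore at $N=\exp\{(2/\pi+o(1))r^m\}$.

### 4.2. Inequality labels

Thresholds were introduced in [16] to make the models easier to interpret. They also remove the phenomena described above.

**Theorem 4.3.** *In the selection problem of Section 4.1, suppose that each arc is missing, unlabeled, or carries one inequality label. If $\lambda\ge5m^2\log r$, the probability of correct selection tends to one as $m\to\infty$, uniformly in $\nu\ge1$ and $p$.*

**Theorem 4.4.** *Let $\mathcal F$ be a family of stratified chain graphs on $n$ variables, with components of any size and at most $K$ free parameters each. If every distribution is within total variation $1/12$ of one of their models, then*

$$
\log|\mathcal F|+K\log(20nr^{2n})\ge\tfrac18\lfloor r^n/2\rfloor. \tag{6}
$$

*In particular, if only inequality labels are used, then $K\ge c\,r^n/n$ for large $n$, where $c>0$ depends only on $r$.*

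Inequality (6) also explains Theorem 3.2. Accurate approximation of all distributions with polynomially many parameters forces the graph to carry at least order $r^n$ bits.

## 5. Application

The effect in Theorem 4.2 is visible in small tables. In the innovation survey analyzed in [16], the final response is binary. Its six predecessors have $2,2,2,3,3,2$ categories, giving 144 contexts, and $N=18697$. We use only these dimensions and do not reanalyze the data.

Write a context as $(w,z)$, where $w\in\{0,1\}^3$ and $z$ takes 18 values. Assign the sign $+$ whenever $w\in\{000,111\}$, and the sign $-$ whenever $w\in\{001,110\}$. At one value $z_0$, also assign $+$ to $w=010,011$ and $-$ to $w=101,100$. The two sign classes are now connected, and each of the remaining 68 contexts is adjacent to both along binary directions. Every way of filling in these contexts therefore gives a model with two parameters for the response. There are $2^{68}$ such models.

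Suppose that the response is independent of its predecessors and the design is balanced, and use the normal approximation. The standardized counts $Z_x$ are then independent standard normal variables, and the gain in deviance is the sum of squares between stages. By choosing the free signs and applying the Cauchy–Schwarz inequality, we obtain a gain of at least $S^2/144$. Here $S$ is the sum of $|Z_x-\bar Z|$ over the 68 free contexts.

We have $ES=68\sqrt{(2/\pi)(143/144)}>54$, so the expected gain exceeds 20. The AIC charges 2 for the extra parameter, and the BIC charges about 9.84. Since $S$ is $\sqrt{68}$-Lipschitz, Gaussian concentration shows that the gain exceeds the BIC charge with probability at least $0.85$. This calculation concerns a full search over equality labels. It does not apply to the threshold model fitted in [16].

## 6. Conclusions

With unrestricted labels and a fixed number of categories, SCRGMs with polynomially many parameters approximate every distribution. A close fit with few parameters is then not, by itself, evidence of a simple dependence structure. Selection should either restrict the labels, as thresholds do, or charge for describing them, as in [1, 8].

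The results have three limitations. The optimality in Theorem 3.2 is proved only for components of size $o(\sqrt n)$, and we do not know whether larger bidirected components can do better. The convergence supplied by our proof is slow, since (3) is applied with $m$ of order $\log n$. Finally, the approximation is in total variation and Hellinger distance, and we make no claim about Kullback–Leibler divergence.

## Appendices

### A.1. Further results

Throughout, $C$ denotes a constant depending only on $r$, whose value may change. For probability vectors put $h(a,b)=\|\sqrt a-\sqrt b\|_2$. We use the standard bounds $h^2\le\operatorname{KL}$ and $h^2\le2\operatorname{TV}$. We also use

$$
\operatorname{KL}(a\|b)\le(9+4\log\Lambda)\,h^2(a,b)\qquad\text{if }a\le\Lambda b. \tag{7}
$$

To verify (7), write the divergence as $\sum b\,\phi(a/b)$ with $\phi(t)=t\log t-t+1$. Then $\phi(t)\le(t-1)^2\le9(\sqrt t-1)^2$ for $t\le4$, and $\phi(t)\le4(\sqrt t-1)^2\log t$ for $t\ge4$.

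**Quantization on the sphere.** Let $e_k$ be the least mean squared Euclidean distance from a uniform point of the unit sphere in $\mathbb R^r$ to a set of at most $k$ points of that sphere. Zador's theorem on Riemannian manifolds [13] gives

$$
e_k\sim\zeta_d\,(2^rv_r/k)^{2/d}. \tag{8}
$$

The theorem is stated for geodesic distance. Sets whose mean squared error tends to zero have covering radius tending to zero, so it also holds for Euclidean distance.

**Connecting the contexts.** In Lemmas 1–3, the variables have between 2 and $r$ categories, and $m$ exceeds a constant depending on $r$. Split the first $m$ variables into sets $W,U_0,U_1$, with

$$
|U_0|=|U_1|=\lceil2r\log_2m\rceil,\qquad |W|\ge m/2.
$$

Put $U=U_0\cup U_1$ and $D=\lfloor m^{1/(2r)}\rfloor$. A context of a vertex $j>m$ is written $(w,u,z)$, where $w\in\mathcal I_W$, $u\in\mathcal I_U$, and $z$ contains the values of $X_{m+1},\dots,X_{j-1}$.

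**Lemma 1.** *For every distribution $\mu$ on $\mathcal I_W$ there is a map $\tau:\mathcal I_W\to\{0,\dots,D\}$ with $\mu(\tau\ne0)\le2m^{-1/(2r)}$ and the following property. For every $w$ and every $t\in\{1,\dots,D\}$, there is a line $L_t(w)$ through $w$ on whose other cells $\tau$ equals $t$.*

We call $\tau(w)$ the *type* of $w$. Now let $\mathcal C$ be a set of at most $m^{2r}$ values, and fix $u^*\in\mathcal I_{U_0}$. Give the values $c\in\mathcal C$ distinct *addresses* $u_c\in\mathcal I_U$, all with $U_0$-part equal to $u^*$. The other cells of $\mathcal I_U$ are *ordinary*.

**Lemma 2.** *Let $q$ map the contexts into $\mathcal C$, and suppose that:*

- *(a) $q(w,u_c,z)=c$ for all $w,z,c$;*
- *(b) if $\tau(w)\ne0$, then $q(w,u,z)$ is the same for all ordinary $u$;*
- *(c) if $\tau(w)=0$ and $u$ is ordinary, then $q$ is constant on $L_t(w)\times\{(u,z)\}$ for some $t$, which may depend on the context.*

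*Then every level set of $q$ is connected.*

The next lemma says that a neighbouring cell of $\mathcal I_W$ predicts the later variables well. Let $P=\prod_{j\le m'}p_j$ with $m'>m$. For $y\in\mathcal I_W$, define a measure on the variables $m+1,\dots,m'$ by

$$
\mu_y(\cdot)=\sum_w\sum_uP(w,u,\cdot),
$$

where $w$ ranges over the cells differing from $y$ in at most one coordinate. Let $g_j(y,z)$ be the successive kernels of the normalized measure, chosen arbitrarily where undefined.

**Lemma 3.** *Suppose that $y(w)$ differs from $w$ in at most one coordinate, for every $w$. Then*

$$
\sum_{j=m+1}^{m'}E_P\,h^2\big(p_j(X_1,\dots,X_{j-1}),\ g_j(y(X_W),X_{m+1},\dots,X_{j-1})\big)\le C\log m.
$$

**Lemma 4.** *In a table of $m$ variables with $r$ categories, there is a set $F$ of $(1-o(1))r^m$ cells, as $m\to\infty$, and an assignment of signs outside $F$, such that every extension to $F$ has exactly two level sets, both connected.*

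### A.2. Proofs

**Proof of Lemma 1.** At least $m/(2r)$ variables in $W$ have the same number $r'$ of categories. Identify their categories with $\mathbb Z_{r'}$. Choose $a$ with $m/(4r)<2^a\le m/(2r)$, and index $2^a$ of these variables by the vectors

$$
s\in\{1\}\times\{0,1\}^a\subseteq H=\mathbb Z_{r'}^{a+1}.
$$

Define $\sigma(w)=\sum_sw_ss\in H$. On the line through $w$ in direction $s$, the other cells have images $\sigma(w)+bs$, with $b=1,\dots,r'-1$. The elements $bs$ are distinct for distinct pairs $(b,s)$. Indeed, the first coordinate determines $b$, and the positions of the nonzero coordinates determine $s$.

Independently give each element of $H$ the type $t$ with probability $m^{-1/r}$, for each $t=1,\dots,D$, and the type $0$ otherwise. Let $\tau(w)$ be the type of $\sigma(w)$. For a fixed element of $H$ and a fixed $t$, the probability that no direction works is at most

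$$
\exp\{-2^am^{-(r-1)/r}\}\le\exp\{-m^{1/r}/(4r)\}.
$$

Since $|H|D$ is polynomial in $m$, all the required lines exist with probability greater than $1/2$. Also, $E\mu(\tau\ne0)=Dm^{-1/r}\le m^{-1/(2r)}$. By Markov's inequality, the bound on $\mu(\tau\ne0)$ holds with probability at least $1/2$. Some outcome has both properties. □

**Proof of Lemma 2.** We first show that the ordinary cells form a connected subset of $\mathcal I_U$. For $l\in U_0$ and $b\ne u_l^*$, the slice $\{u:u_l=b\}$ is connected and contains only ordinary cells. Slices for different $l$ intersect, so their union is connected. Any remaining ordinary cell has $U_0$-part $u^*$. A line through it in a direction of $U_0$ has all its other cells in that union.

The set $B_c=\{(w,u_c,z):w,z\text{ arbitrary}\}$ is connected, and $q=c$ on it by (a). Consider any other context $(w,u,z)$ with value $c$. Its cell $u$ is ordinary.

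Suppose that $\tau(w)\ne0$. By (b), the contexts $(w,u',z)$ with $u'$ ordinary form a connected set on which $q=c$. A line through $(w,u_c,z)$ in a direction of $U_0$ has all its other cells in this set. It therefore joins the set to $B_c$ within the level set.

If $\tau(w)=0$, condition (c) joins the context to one of the preceding kind. □

**Proof of Lemma 3.** Write $X'=(X_W,X_U)$ and $X''=(X_{m+1},\dots,X_{m'})$. Let $|\mu_y|$ be the total mass of $\mu_y$. By $h^2\le\operatorname{KL}$ and the chain rule, the sum is at most

$$
E_P\log\frac{P(X''\mid X')\,|\mu_{y(X_W)}|}{\mu_{y(X_W)}(X'')}.
$$

We have $\mu_{y(X_W)}(X'')\ge P(X',X'')$. Together with Jensen's inequality, this bounds the last expression by

$$
E_P\log\frac{|\mu_{y(X_W)}|}{P(X')}\le\log\sum_{w,u}|\mu_{y(w)}|.
$$

At most $rm$ cells differ from a given cell of $\mathcal I_W$ in at most one coordinate. Hence each $y$ has at most $rm$ preimages $w$, and $\sum_y|\mu_y|\le rm$. The bound is therefore at most $\log\{r^{|U|}(rm)^2\}\le C\log m$. □

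**Proof of Lemma 4.** Apply Lemma 1 to the uniform distribution, and take $\mathcal C=\{+,-\}$ with $z$ empty. Assign signs at the two addresses as in (a). For ordinary $u$, assign $+$ if $\tau(w)=1$ and $-$ if $\tau(w)\ge2$. Let $F$ be the set of the remaining cells, which has relative size $1-o(1)$. At a cell of $F$, either sign satisfies (c), with $t=1$ or $t=2$. Lemma 2 applies. □

**Proof of Theorem 3.1.** By increasing $C$, we may assume that $m$ is large, since for bounded $m$ uniform kernels satisfy the statement.

*Step 1: reduction to one block.* Divide the vertices after $m$ into the blocks $(2^im,2^{i+1}m]\cap V$, $i\ge0$. Replace the kernels one block at a time, starting from the last. Each replacement changes the joint law by the $P$-expectation of the total variation distance between the old and new conditional laws of that block. It is thus enough to treat one block $m<j\le m'$, with $m'\le2m$, and bound its error by $Cm^{-1/(4r^2)}$. The bounds for the successive blocks form a geometric series.

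Apply Lemma 1 to the law of $X_W$, and choose $u^*$ with $P(X_{U_0}=u^*)\le1/m$. The event

$$
\Omega=\{\tau(X_W)=0,\ X_{U_0}\ne u^*\}
$$

has $P(\Omega^c)\le3m^{-1/(2r)}$. The same $\tau$, lines $L_t(w)$ and cell $u^*$ are used for all the vertices of the block. Outside $\Omega$ we shall make no attempt to approximate $P$.

*Step 2: nets.* Fix $j$. Put $\delta=m^{-1/(3r^2)}$ and $S=\lceil\log_2m\rceil+1$, and let $b_s=2^{1-s}$ for $s=0,\dots,S$. Thus $b_0=2$ and $1/(2m)<b_S\le1/m$.

Among the values of $p_j$, choose a maximal set $\mathcal N_s$ with pairwise $h$-distances greater than $\delta b_s$. Every value of $p_j$ is within $\delta b_s$ of $\mathcal N_s$. By comparing volumes in $\mathbb R^r$, at most $(9/\delta)^r$ members of $\mathcal N_s$ lie within $4b_s$ of a given member. Greedy colouring thus splits $\mathcal N_s$ into at most $(9/\delta)^r$ classes, each with pairwise distances greater than $4b_s$.

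The total number of classes is $O(m^{1/(3r)}\log m)$, which is at most $D$. List them, with repetitions if necessary, as $\mathcal R_1,\dots,\mathcal R_D$. Their union $\mathcal C$ has at most $k_j$ elements. A second volume comparison gives $|\mathcal C|\le(S+1)(5m/\delta)^r\le m^{2r}$, so its elements can be given addresses.

*Step 3: the kernel.* Choose a uniform random shift $\xi_j$ modulo $D$. Define $\tilde q_j(w,u,z)$ by three rules, breaking ties in a fixed way.

1. If $u=u_c$, use $c$.
2. If $u$ is ordinary and $\tau(w)=t\ne0$, use the member of $\mathcal R_{t+\xi_j}$ nearest to $g_j(w,z)$.
3. If $u$ is ordinary and $\tau(w)=0$, call $c$ *available* if, for some $t$, rule 2 assigns $c$ to all the contexts $(y,u,z)$ with $y\in L_t(w)\setminus\{w\}$. Use the available value nearest to $p_j(w,u,z)$.

The classes at scale $s=0$ are singletons, because $h\le\sqrt2$. An available value therefore always exists. By Lemma 2, all the level sets of $\tilde q_j$ are connected.

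*Step 4: the error under rule 3.* Fix a context $x=(w,u,z)$ covered by rule 3, and write $f=p_j(x)$. Put

$$
\Delta_{j,t}(x)=\max_{y\in L_t(w)\setminus\{w\}}h\big(f,g_j(y,z)\big).
$$

These numbers do not depend on $\xi_j$. For each $s$, choose $c_s\in\mathcal N_s$ within $\delta b_s$ of $f$, and fix a position of its scale-$s$ class in the list. Let $t_s$ be the type that the shift sends to this position. Each $t_s$ is uniform on $\{1,\dots,D\}$.

Say that scale $s$ *succeeds* if $\Delta_{j,t_s}(x)\le b_s$. In that case, every $g_j(y,z)$ with $y\in L_{t_s}(w)\setminus\{w\}$ is within $2b_s$ of $c_s$, and farther than $2b_s$ from the other members of the class. Hence $c_s$ is available, and $h(f,\tilde q_j(x))\le\delta b_s$.

Scale $0$ always succeeds. Let $s$ be the largest successful scale. Either $s=S$, or scale $s+1$ fails and $\delta b_s=2\delta b_{s+1}$. Consequently,

$$
h^2(f,\tilde q_j(x))\le m^{-2}+4\delta^2\sum_{s=1}^Sb_s^2\,\mathbf 1\{\Delta_{j,t_s}(x)>b_s\}.
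$$

For any $\Delta\ge0$, the sum of $b_s^2$ over the scales with $b_s<\Delta$ is at most $4\Delta^2/3$. Averaging over the shift gives

$$
E_{\xi_j}h^2(f,\tilde q_j(x))\le m^{-2}+\frac{16\delta^2}{3D}\sum_{t=1}^D\Delta_{j,t}(x)^2. \tag{9}
$$

For fixed $t$, the cells of $L_t(w)\setminus\{w\}$ are covered by $r-1$ maps $y(w)$ that do not depend on $j$. Lemma 3 gives $\sum_jE_P[\mathbf 1_\Omega\Delta_{j,t}^2]\le C\log m$. On $\Omega$, rule 3 applies at every vertex of the block. By (9), the shifts can therefore be fixed so that

$$
\sum_{j=m+1}^{m'}E_P\big[\mathbf 1_\Omega\,h^2(p_j,\tilde q_j)\big]\le m^{-1}+C\delta^2\log m. \tag{10}
$$

*Step 5: conclusion.* Let $q_j$ be the mixture of $\tilde q_j$ with the uniform distribution, giving the latter weight $m^{-2}$. This kernel is positive and has the same level sets. Moreover,

$$
p_j\le rm^2q_j,\qquad h^2(p_j,q_j)\le2h^2(p_j,\tilde q_j)+4m^{-2}.
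$$

Consider the divergence between the old and new conditional laws of the block. By (7), (10) and the chain rule, its expectation on $\Omega$ is at most $C\delta^2\log^2m$. Pinsker's and Jensen's inequalities bound the error of the block by

$$
P(\Omega^c)+C\delta\log m\le Cm^{-1/(4r^2)}.
$$

This proves (3). For the last assertion, leave the first $m$ variables saturated, which takes fewer than $r^m$ parameters. Their distribution is a limit of positive ones. □

**Proof of Theorem 3.2.** Write the right side of (4) as $e^{-a(\kappa)}$. Taking square roots identifies probability vectors with the nonnegative part $\mathbb S_+$ of the unit sphere in $\mathbb R^r$.

*Part 1: approximation in a prescribed order.* Fix $\varepsilon\in(0,1)$ and put $k=\lfloor(1-\varepsilon)2^rK_n/(dn)\rfloor$. Take a set of $k$ points on the sphere that attains $e_k$. Its covering radius $\eta_k$ tends to zero.

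For each $j$, apply an independent uniform random rotation to this set. Keep the points within $\eta_k$ of $\mathbb S_+$, and replace their coordinates by their absolute values. Call the result $\mathcal C_j$. The nearest point to any $\theta\in\mathbb S_+$ is kept, and taking absolute values does not increase its distance from $\theta$. Therefore

$$
E\operatorname{dist}(\theta,\mathcal C_j)^2\le e_k,\qquad E|\mathcal C_j|\le(2^{-r}+o(1))k.
$$

Given $P=\prod p_j$, define $P'=\prod p_j'$ by rounding every $\sqrt{p_j(x)}$ to its nearest point in $\mathcal C_j$. By the independence of the rotations,

$$
E\rho(P,P')=\sum_x\prod_j\Big\{\sqrt{p_j(x_j\mid x_{<j})}\ E\sqrt{p_j'(x_j\mid x_{<j})}\Big\}.
$$

In every context, the sum over $x_j$ of the expression in braces is at least $1-e_k/2$. Summing from the last variable backwards, and using (8), gives

$$
E\rho(P,P')\ge(1-e_k/2)^n=e^{-a((1-\varepsilon)\kappa)}+o(1).
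$$

The sizes $|\mathcal C_j|$ are independent and at most $k$. By Chebyshev's inequality, $d\sum_j|\mathcal C_j|\le(1-\varepsilon/2)K_n$ with probability tending to one. Since $\rho\le1$, some outcome satisfies this size bound and has $\rho(P,P')\ge e^{-a((1-\varepsilon)\kappa)}-o(1)$.

Apply Theorem 3.1 to $P'$ with $m=\lceil\log_rn\rceil$. Since $r^m\le rn=o(K_n)$, we obtain a labeled DAG with at most $K_n$ parameters, and a member $Q$ of its model with $\operatorname{TV}(P',Q)=o(1)$. Also,

$$
|\rho(P,Q)-\rho(P,P')|\le h(P',Q)=o(1).
$$

All these bounds are uniform in $P$. Letting $\varepsilon\to0$ shows that the lower limit in (4) is at least $e^{-a(\kappa)}$.

*Part 2: a distribution that is difficult in every order.* Write $a=a(\kappa)$ and fix $\varepsilon>0$. Let $J=n^{r+1}$. Draw points $\theta_{jz}$ independently and uniformly from $\mathbb S_+$, for $j\le n$ and $z\le J$. Let $P_z$ be the product distribution whose $j$th margin is the coordinatewise square of $\theta_{jz}$, and put

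$$
P=\frac1J\sum_{z=1}^JP_z.
$$

We show that the points can be chosen with two properties.

For $L\ge1$, $\beta>0$ and a nonempty finite $\mathcal C\subseteq\mathbb S_+$, define

$$
\varphi(\theta,\mathcal C)=\min\{\operatorname{dist}(\theta,\mathcal C)^2,\ L^2/n\}\ \mathbf 1\{\min_i\theta(i)^2\ge\beta\}.
$$

Add to $\mathcal C$ an $L/\sqrt n$-net of $\mathbb S_+$ with at most $k_0=\lceil C(\sqrt n/L)^d\rceil$ points. Then reflect the enlarged set in the coordinate hyperplanes. For uniform $\theta\in\mathbb S_+$, the definition of $e_k$ gives

$$
E\varphi(\theta,\mathcal C)\ge e_{2^r(|\mathcal C|+k_0)}-\omega(\beta)L^2/n.
$$

Here $\omega(\beta)$ is the probability that the indicator vanishes, and it tends to zero with $\beta$.

Call a collection of nonempty sets $\mathcal C_1,\dots,\mathcal C_n$ *affordable* if $d\sum_j|\mathcal C_j|\le K_n$. Since $k_0\to\infty$, formula (8) and the convexity of $k^{-2/d}$ give, uniformly over affordable collections,

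$$
\sum_jE\varphi(\theta_{jz},\mathcal C_j)\ge\zeta_d\Big(\frac{v_r}{\kappa/d+CL^{-d}}\Big)^{2/d}-L^2\omega(\beta)-o(1).
$$

Fix $L$ large, and then $\beta$ small, so that the right side is eventually at least $2a-\varepsilon$.

For a fixed collection, the sums $\sum_j\varphi(\theta_{jz},\mathcal C_j)$ are independent over $z$, and each has variance at most $L^4/n$. Each is thus below $2a-2\varepsilon$ with probability $o(1)$. By Hoeffding's inequality, the probability that this happens for more than $\varepsilon J$ values of $z$ is eventually at most $e^{-\varepsilon^2J/2}$.

Fix a $1/n$-net of $\mathbb S_+$ with $O(n^d)$ points. The number of affordable collections inside this net is $\exp\{O(K_n\log n)\}=e^{o(J)}$, so a union bound applies. Rounding any other collection to the net changes each sum by $O(L/\sqrt n)$. Hence the following holds with probability tending to one.

**(P1)** For every affordable collection, all but at most $\varepsilon J$ values of $z$ satisfy $\sum_j\varphi(\theta_{jz},\mathcal C_j)\ge2a-3\varepsilon$.

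For $z\ne z'$, the number of indices $j$ with $\|\theta_{jz}-\theta_{jz'}\|\le n^{-1/4}$ is binomial with mean $O(n^{3/4})$. By Hoeffding's inequality and a union bound, it is at most $n^{0.9}/2$ for all pairs, with probability tending to one. On every set $B$ of at least $n^{0.9}$ variables, the margins of $P_z$ and $P_{z'}$ then have affinity at most $e^{-n^{0.4}/4}$. The error probability of maximum likelihood is at most the sum of the pairwise affinities. This gives the second property.

**(P2)** For every $B$ with $|B|\ge n^{0.9}$, there is a function $\hat z(X_B)$ such that $P_z(\hat z\ne z)\le Je^{-n^{0.4}/4}$ for all $z$.

Fix points satisfying (P1) and (P2).

*Part 3: bounding the affinity.* Let $Q\in\mathcal M(\mathcal G)$, where $\mathcal G$ is any of the graphs defining $\mathcal U_n$. For $j$ in a component $T$, let $q_j(x)$ be the law of $X_j$ given $X_{\operatorname{pre}(T)}=x$. By (2), the sets $\mathcal C_j=\{\sqrt{q_j(x)}\}_x$ form an affordable collection. Call $z$ *good* if it satisfies the inequality in (P1).

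Let $B$ be the shortest initial union of components with at least $n^{0.9}$ vertices. Then $|B|=o(n)$. Fix a good $z$ and a cell $x_B$. We bound the affinity between $P_z(\cdot\mid x_B)$ and $Q(\cdot\mid x_B)$. All the $o(1)$ terms below are uniform in $\mathcal G$, $Q$, $z$ and the contexts.

For $j\notin B$, put $\pi_j=\theta_{jz}^2$ and $w_j=2\sqrt{\varphi(\theta_{jz},\mathcal C_j)}\le2L/\sqrt n$. When $w_j>0$, all the entries of $\pi_j$ are at least $\beta$, and $q_j(x)\ne\pi_j$ for every $x$. For these $j$ define

$$
\chi_j(x)^2=\sum_i\frac{\{q_j(i\mid x)-\pi_j(i)\}^2}{\pi_j(i)},\qquad
f_j(i,x)=\frac{\pi_j(i)-q_j(i\mid x)}{\pi_j(i)\chi_j(x)}.
$$

Under $\pi_j$, the function $f_j$ has mean zero and variance one, so $|f_j|\le\beta^{-1/2}$. Under $q_j(x)$, its mean is $-\chi_j(x)$. Terms with $w_j=0$ are omitted below.

We claim that $\chi_j(x)\ge(1-o(1))w_j$. This is clear if $\chi_j(x)\ge2L/\sqrt n$. Otherwise $q_j(i\mid x)/\pi_j(i)=1+o(1)$ for every $i$, and hence $\chi_j(x)=(2+o(1))h(q_j(x),\pi_j)$. The claim follows because $2h(q_j(x),\pi_j)\ge w_j$.

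For each component $T$ after $B$, let

$$
G_T=1+\frac12\sum_{j\in T}w_jf_j(X_j,X_{\operatorname{pre}(T)}).
$$

The assumption on component sizes gives $|G_T-1|\le t_nL/\sqrt{\beta n}=o(1)$. Under $Q$, the conditional mean of $G_T$ depends only on the univariate conditional laws. Thus

$$
E_Q[G_T\mid X_{\operatorname{pre}(T)}]\le1-\big(\tfrac12-o(1)\big)\sum_{j\in T}w_j^2.
$$

Under $P_z$ the variables are independent. The identity $1/g=1-(g-1)+(g-1)^2/g$ gives

$$
E_{P_z}[G_T^{-1}\mid X_{\operatorname{pre}(T)}]\le1+\big(\tfrac14+o(1)\big)\sum_{j\in T}w_j^2.
$$

Neither bound depends on the context, so both can be multiplied along the components. Apply the Cauchy–Schwarz inequality with $G=\prod_TG_T$, and note that $\sum_jw_j^2\le4L^2$. We obtain

$$
\begin{aligned}
\rho\big(P_z(\cdot\mid x_B),Q(\cdot\mid x_B)\big)^2
&\le E_{P_z}[G^{-1}\mid x_B]\ E_Q[G\mid x_B]\\
&\le\exp\Big\{-\frac14\sum_{j\notin B}w_j^2+o(1)\Big\}
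\le e^{-2a+3\varepsilon+o(1)}.
\end{aligned} \tag{11}
$$

The last step uses the fact that the vertices of $B$ contribute at most $|B|L^2/n=o(1)$ to the sum in (P1).

Finally, define the measure

$$
P^-(x)=\frac1J\sum_{z\text{ good}}P_z(x)\mathbf 1\{\hat z(x_B)=z\}.
$$

By (P1) and (P2), $P-P^-$ is nonnegative and has mass at most $\varepsilon+o(1)$. Whenever $P^-(x_B)>0$, the conditional law of $P^-$ given $x_B$ is that of a single good $P_z$. Hence (11) gives $\rho(P^-,Q)\le e^{-a+3\varepsilon/2}+o(1)$. By the subadditivity of the square root,

$$
\rho(P,Q)\le e^{-a+3\varepsilon/2}+\sqrt\varepsilon+o(1)
$$

for all $Q\in\mathcal U_n$. Letting $\varepsilon\to0$ completes the proof. □

**Proof of Corollary 3.1.** Choose $\ell$ with $r^{-\ell/2}\le\varepsilon/2$, and put $m=n-\ell$. A uniform point of the simplex is a normalized array of independent standard exponential variables. Its margin on the first $m$ variables is a normalized array of independent gamma variables $G$ with shape $r^\ell$. By the law of large numbers, the distance of this margin from the uniform law converges in probability to

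$$
\tfrac12E|G/r^\ell-1|\le\tfrac12r^{-\ell/2}\le\varepsilon/4.
$$

Replace the margin by the uniform law. Round the last $\ell$ kernels to a fixed finite $\varepsilon/(3\ell)$-net for total variation, at a further cost of at most $\varepsilon/3$. Now apply Theorem 3.1 with this $m$, whose error tends to zero. The first $m$ vertices have one stage each. Each of the last $\ell$ has a number of stages bounded in terms of $r$ and $\varepsilon$. □

**Proof of Theorem 4.1.** Let the first $n-1$ variables be uniform on their $M=r^{n-1}$ cells. Fix positive distributions $\pi_+$ and $\pi_-$ of $X_n$ at total variation distance $0.9$. Take the set $F$ and the signs of Lemma 4, and draw independent fair signs on $F$. In each context, let $X_n$ have law $\pi_+$ or $\pi_-$ according to the sign. Every resulting distribution belongs to $\mathcal P_n$.

At least $(1/2-o(1))M$ contexts of $F$ are unobserved. Given the data, their signs are still fair. By the triangle inequality, each contributes at least $0.9/(2M)$ to the posterior expected loss of any estimator. The Bayes risk is therefore at least $0.225-o(1)$. □

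**Proof of Theorem 4.2.** Let $Y_x$ be the number of successes in context $x$, and put $Z_x=(Y_x-\nu p)/\sqrt{\nu p(1-p)}$. These variables are independent and identically distributed, with mean zero, variance one and bounded fourth moment. Writing $\operatorname{KL}$ for the Bernoulli divergence, set

$$
\psi(z)=2\nu\operatorname{KL}\big(p+z\sqrt{p(1-p)/\nu}\ \big\|\ p\big).
$$

For a partition $\Pi$ of the contexts, the gain in deviance over the one-stage model is

$$
\Lambda(\Pi)=\sum_{s\in\Pi}|s|\psi(\bar Z_s)-M\psi(\bar Z), \tag{12}
$$

where bars denote averages.

A Taylor expansion at $p$, together with the boundedness of $\operatorname{KL}(\cdot\|p)$, gives $|\psi(z)-z^2|\le C_p|z|^3/\sqrt\nu$ on the whole domain of $\psi$. By Jensen's inequality, $\sum_s|s||\bar Z_s|^3\le\sum_x|Z_x|^3=O_P(M)$. Also, $M\bar Z^2=O_P(1)$. Thus, uniformly in $\Pi$,

$$
\Lambda(\Pi)=\sum_{s\in\Pi}|s|\bar Z_s^2+o_P(M). \tag{13}
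$$

In particular, every gain is at most $\sum_xZ_x^2+o_P(M)=(1+o_P(1))M$.

The sum in (13) equals $\sum_xZ_x^2$ minus the sum of squares within classes. The empirical law of the $Z_x$ converges in probability to the standard normal law, both weakly and in second moment. It therefore converges in quadratic Wasserstein distance. The root mean squared error of the best two-point quantizer is 1-Lipschitz in that distance, and its square is $1-2/\pi$ for the normal law [9, 11]. Every two-stage model thus has gain at most $(2/\pi+o_P(1))M$.

For the reverse bound, use Lemma 4. Choose the signs $\epsilon_x$ on $F$ so that $\epsilon_xZ_x=|Z_x|$. For the resulting two-stage model,

$$
\sum_s|s|\bar Z_s^2\ge\frac1M\Big(\sum_x\epsilon_xZ_x\Big)^2=(2/\pi+o_P(1))M,
$$

because $E|Z_x|\to\sqrt{2/\pi}$ and the complement of $F$ is a fixed set of $o(M)$ contexts.

If $\limsup\lambda/M<2/\pi$, this model beats the true one with probability tending to one. Suppose instead that $\liminf\lambda/M>2/\pi$. Then, with probability tending to one, every two-stage model has gain below $\lambda$. Every larger model has gain below $2\lambda$, since $4/\pi>1$, and it pays an extra penalty of at least $2\lambda$. □

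**Proof of Theorem 4.3.** Each arc has at most $2+2r^{m-1}\le2r^m$ possible forms, so there are at most $(2r^m)^m$ candidates. Consider one with $k\ge2$ stages. Let stage $s$ have $N_s$ observations and sample proportion $\hat p_s$.

Chernoff's bound gives $P\{N_s\operatorname{KL}(\hat p_s\|p)>t\}\le2e^{-t}$. By integration, $E\exp\{N_s\operatorname{KL}(\hat p_s\|p)/2\}\le3$. Formula (12) and the independence of the stages then give $Ee^{\Lambda/4}\le3^k$. For large $m$,

$$
P\{\Lambda\ge\lambda(k-1)\}\le3(3e^{-\lambda/4})^{k-1}\le9e^{-\lambda/4}.
$$

The probability of incorrect selection is at most $9(2r^m)^me^{-\lambda/4}\le9\cdot2^mr^{-m^2/4}$, which tends to zero. □

**Proof of Theorem 4.4.** Fix a graph and a baseline category for each variable. Consider the probabilities $P(X_A=i_A\mid x)$, where $A$ lies in one component, $x$ is a context of that component, and $i_A$ has no baseline entry. By M2, they are constant on the classes of $A$. Those belonging to free classes form a vector in $[0,1]^{\dim(\mathcal G)}$.

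In a class that is not free, M1 factorizes the probability at some context of the class. By induction on $|A|$, each probability is therefore a product of at most $|A|$ free coordinates. The formula can be chosen to depend only on the graph.

By inclusion–exclusion, each conditional cell probability of a component $T$ is a signed sum of at most $r^{|T|}$ such products. Suppose that the free coordinates of two members of the model differ by at most $\eta$. Their distance is then at most

$$
\sum_T|T|r^{2|T|}\eta\le nr^{2n}\eta.
$$

Each model is thus covered by at most $(20nr^{2n})^K$ sets of diameter at most $1/20$.

Now form $J=\lfloor r^n/2\rfloor$ disjoint pairs of cells. Choosing one cell from each pair, and taking the uniform law on the chosen cells, gives $2^J$ distributions. The distance between two of them is the normalized Hamming distance between the choices. By Hoeffding's inequality, at most $2^Je^{-J/8}$ of them lie at distance less than $1/4$ from a given one. A greedy choice gives at least $e^{J/8}$ distributions at pairwise distance at least $1/4$.

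Since $2/12+1/20<1/4$, no two of these are within $1/12$ of the same covering set. This proves (6).

With inequality labels, there are at most $n^n$ ordered partitions of $V$, and at most $2+2r^n$ choices for each pair of vertices. Hence $\log|\mathcal F|=O(n^3)$, and the last assertion follows. □
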